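# Weak factors with many assets: martingale errors and the limits of sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample-splitting estimators of risk premia on weak factors are justified under serial independence of the errors, while market efficiency suggests only a martingale difference property. We find the cost of this gap with $N$ assets, $T$ periods and concentration parameter $\kappa$. Our model has a fixed number of bounded i.i.d. factors with bounded premia. The errors have bounded conditional kurtosis and bounded average conditional variance. Their conditional covariance is a constant matrix, representing missing factors, plus a positive semi-definite part whose mean has bounded eigenvalues. The minimax rate is the smaller of one and $(1+N/\kappa)/\sqrt{\min\{\kappa,T\}}$. Uniformly consistent estimation is thus possible if and only if $\kappa\gg N^{2/3}+N/\sqrt T$, in contrast to the familiar condition $\kappa\gg\sqrt N$. The lower bound uses no missing factors and, when $N=o(T^2)$, respects all conditions in Assumption ERRORS of Anatolyev and Mikusheva (2018) except independence. Under the same restriction, we give an example in which their four-split estimator needs $\kappa\gg N^{3/4}$ and its confidence interval has asymptotic coverage zero. A recursively updated mimicking portfolio attains the minimax rate.

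**Key words:** risk premia, weak factors, martingale differences, sample splitting, minimax lower bound.

**JEL classification codes:** C13, C33, C58, G12.

## 1 Introduction

When the betas on a pricing factor are no larger than their sampling errors, the two-pass estimator of its risk premium is unreliable (Kan and Zhang, 1999; Kleibergen, 2009). Anatolyev and Mikusheva (2018), henceforth AM, show that a large cross-section offers a remedy. They instrument the betas from one sub-period with those from other sub-periods. For betas of order $T^{-1/2}$, their four-split estimator converges at the rate $\sqrt{\min\{N,T\}}$, even when strong factors are missing from the model.

AM assume that the idiosyncratic errors are serially independent given the factors. They motivate this by the unpredictability of returns, and remark that the assumption could be relaxed. The natural relaxation is to martingale differences. It looks harmless, because the sampling errors from different sub-periods remain uncorrelated.

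This paper shows that the relaxation changes what any estimator can achieve. Let $\kappa$ be the concentration parameter, which equals $T\sum_i\beta_i^2$ when there is one observed factor and no missing ones. The weak factors of AM have $\kappa\asymp N$. Our setting has bounded i.i.d. factors and martingale difference errors that satisfy the moment conditions of Section 3. We obtain three results.

The main result is a lower bound. No estimator is uniformly consistent unless
$$\kappa\gg N^{2/3}+N/\sqrt T .$$
For $N\le T^{3/2}$ the threshold is $N^{2/3}$, whereas with independent, weakly correlated errors it is $N^{1/2}$. The errors behind the bound are unpredictable even given the whole path of the factor. Their covariance matrix has bounded eigenvalues, and for $N=o(T^2)$ they meet the remaining parts of AM's Assumption ERRORS. They hide the premium behind a zero-mean common shock whose loadings track what an observer has learned about the betas so far.

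Second, the four-split estimator is affected even at the factor strength for which it was designed. In a simple example with $N=o(T^2)$ and $\kappa=N$, its error is of order $N^{-1/4}$ and its $t$-statistic diverges under the null.

Third, the lower bound is attained, up to constants, by a mimicking portfolio trained by gradient descent and evaluated out of sample. This estimator allows any number of conditionally homoskedastic missing factors, of any strength compatible with bounded average variance. Under AM's assumption on the loadings it recovers their rates for both strong and weak factors.

The closest lower bound we know is that of Mikusheva and Sun (2022). For independent observations, they show that consistency with many instruments requires the concentration parameter to dominate the square root of the number of instruments. Sufficiency is due to Chao and Swanson (2005) and Chao, Swanson, Hausman, Newey and Woutersen (2012). Here assets play the role of instruments, and we show that the square-root condition ceases to be sufficient. Jegadeesh, Noh, Pukthuanthong, Roll and Wang (2019) also estimate premia by sample splitting. Kong (2023) combines it with removal of the missing factors, again under serial independence. Giglio, Xiu and Zhang (2025) rely instead on subsets of assets within which the factors are strong. We know of no earlier bound that separates independent from martingale difference errors in this problem.

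Section 2 states the question and gives an example, and Section 3 lists the assumptions. Section 4 studies sample splitting. Section 5 contains the lower bound, and Section 6 the estimator that attains it. All proofs are in Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semi-definite order. We write $a\gg b$ if $a/b\to\infty$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

## 2 Formulation of the problem

We observe excess returns $r_t\in\mathbb R^N$ and factors $F_t\in\mathbb R^k$ for $t=1,\dots,T$, with $k$ fixed. They obey
$$r_t=\beta\theta_t+\varepsilon_t,\qquad \theta_t=\lambda+F_t-EF_t. \tag{1}$$
The $N\times k$ matrix $\beta$ is non-random and constant over time. The goal is to estimate $\lambda$, with $\beta$ and $EF_t$ unknown. When splitting the sample we take $T$ to be a multiple of four.

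**Sample splitting.** Let $\widehat\beta^{(j)}$ be the slopes from regressing $r_t$ on a constant and $F_t$ in the $j$-th of several consecutive blocks of equal length. With two blocks, the two-split estimator is
$$\widehat\lambda_{2S}=\big(\widehat\beta^{(1)\prime}\widehat\beta^{(2)}\big)^{-1}\widehat\beta^{(1)\prime}\,\overline r^{(2)},$$
where $\overline r^{(2)}$ is the average return in the second block.

We need AM's four-split estimator only for $k=1$ and no missing factors. For each $j=1,\dots,4$, regress the full-sample average return on $\widehat\beta^{(j)}$ by two-stage least squares, with instruments $\widehat\beta^{(j+2)}$ and $\widehat\beta^{(j+3)}$ (indexes modulo four). Then $\widehat\lambda_{4S}$ is the average of the four coefficients $\widehat\lambda^{(j)}$. AM's variance estimator is
$$\widehat\Sigma_{4S}=\sum_{i=1}^N\Bigg(\frac14\sum_{j=1}^4\frac{\widetilde z_i^{(j)}\widehat\epsilon_i^{(j)}}{\|\widetilde z^{(j)}\|^2}\Bigg)^2+\frac{\widehat\Omega_F}{T}.$$
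Here $\widetilde z^{(j)}$ are the first-stage fitted values, $\widehat\epsilon^{(j)}$ are the residuals, and $\widehat\Omega_F$ consistently estimates the long-run variance of $F_t$.

**Independence and unpredictability.** Serial independence forbids past returns from predicting which assets will move together. Market efficiency does not, and past returns do in fact predict factor exposures (Grundy and Martin, 2001; Kelly, Moskowitz and Pruitt, 2021).

**Example 1.** Let $F_t$ and $w_t$ be symmetric random signs and let $\eta_t\sim N(0,I_N)$, all mutually and serially independent. Set $\lambda=0$ and $\beta_i=\sqrt{\kappa/(NT)}$. Let
$$\varepsilon_{it}=\eta_{it}+N^{-1/4}d_iw_t\,\mathbf 1\{t>3T/4\},\qquad d_i=\operatorname{sign}\sum_{s\le T/4}\eta_{is}.$$
In the last quarter of the sample, the winners and losers of the first quarter have small opposite exposures to an unpriced shock. The errors are unpredictable, independent of the factor, and uncorrelated across assets and over time. $\square$

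## 3 Setup and assumptions

### 3.1 Model

Let $(F_t,\varepsilon_t)$ be adapted to a filtration $\mathcal G_t$, and write $E_{t-1}$ for expectation given $\mathcal G_{t-1}$. Fix a constant $\overline C$ that is large enough given $k$. Generic positive constants $c$ and $C$ depend only on $\overline C$ and $k$.

**Assumption FACTORS.** The $F_t$ are identically distributed, and $F_t$ is independent of $\mathcal G_{t-1}$. Also $\|F_t\|\le\overline C$, $\Sigma_F=\operatorname{var}(F_t)\succeq I_k/\overline C$ and $\|\lambda\|\le\overline C$.

**Assumption MARTINGALE.** Let $\Sigma_t=E_{t-1}\varepsilon_t\varepsilon_t'$.

(i) $E(\varepsilon_t\mid\mathcal G_{t-1},F_t)=0$.

(ii) $\Sigma_t=\Lambda+\Psi_t$, where $\Lambda\succeq0$ is non-random, $\Psi_t\succeq0$ and $E\Psi_t\preceq\overline CI_N$.

(iii) $\operatorname{tr}\Sigma_t\le\overline CN$, and $E_{t-1}(x'\varepsilon_t)^4\le\overline C(x'\Sigma_tx)^2$ for all $x\in\mathbb R^N$.

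**Assumption STRENGTH.** We have $\|\beta\|_F^2\le\overline CN$ and $K:=T\beta'(I_N+\Lambda)^{-1}\beta\succeq\kappa I_k$.

For $1\le\kappa\le NT$, let $\mathcal M(\kappa)$ be the class of processes (1) that satisfy these assumptions. For $1\le L\le\infty$, let $\mathcal M_0(\kappa,L)$ be the subclass with $\Lambda=0$ and $\|\Sigma_t\|\le\overline CL$. Define
$$\ell=\min\Big\{L,\ \frac{N}{\min\{\kappa,T\}}\Big\},\qquad \delta_L^2=\frac1T+\frac1\kappa+\frac{N\ell}{\kappa^2}. \tag{2}$$
In particular, $\delta_\infty\asymp(1+N/\kappa)/\sqrt{\min\{\kappa,T\}}$.

### 3.2 Discussion of assumptions

The matrix $\Lambda$ represents missing factors. Suppose $\varepsilon_t=\mu v_t+e_t$, with $E_{t-1}v_tv_t'=I$ and $E_{t-1}v_te_t'=0$. Then we can take $\Lambda=\mu\mu'$, and MARTINGALE(ii) is the usual bound on the eigenvalues of $Ee_te_t'$. The dimension of $v_t$ is unrestricted.

The parameter $L$ limits the strength of predictable co-movement. Serially independent errors with bounded covariance eigenvalues have $L=1$, while Example 1 has $L=\sqrt N$.

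Our conditions on observed and missing factors are stronger than those of AM, who allow both to be serially dependent. This limits the scope of our upper bounds, but it strengthens the negative results. To place the negative results next to AM's, we also use the following condition for $k=1$.

**Assumption ERRORS$^M$.** Let $S_t=\|\varepsilon_t\|^2/N$ and $\widetilde F_t=F_t-\overline F$.

(i) $E(\varepsilon_t\mid F_1,\dots,F_T,\varepsilon_1,\dots,\varepsilon_{t-1})=0$.

(ii) $\max_{s\ne t}E(\varepsilon_s'\varepsilon_t)^2=O(N)$.

(iii) $\frac{\sqrt N}{T}\sum_t\widetilde F_tS_t\to^p0$, and $\frac1T\sum_t\widetilde F_t^2S_t$ converges in probability to a constant.

(iv) $\max_tE(\beta'\varepsilon_t)^2=O(\|\beta\|^2)$.

Parts (ii)–(iv) are AM's Assumption ERRORS(ii)–(iv) for a bounded factor and no missing factors, with the loadings normalized by their length. Part (i) replaces their conditional serial independence with the martingale property.

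## 4 Asymptotic properties of sample splitting

**Theorem 1.** *Consider Example 1 with $N\to\infty$, $N=o(T^2)$ and $\sqrt N\ll\kappa\le N$. The process belongs to $\mathcal M_0(\kappa,\sqrt N)$ and satisfies Assumption ERRORS$^M$. The four-split estimator of Section 2 satisfies*
$$\frac{\kappa}{N^{3/4}}\big(\widehat\lambda_{4S}-\lambda\big)\Rightarrow N\Big(0,\frac1{8\pi}\Big),\qquad \widehat\Sigma_{4S}^{-1/2}\,\big|\widehat\lambda_{4S}-\lambda\big|\to^p\infty .$$

The shock $w_t$ adds a small random multiple of $d$ to the fourth-block betas, and $d$ is correlated with average returns. The multiple has mean zero, but it is common to all assets. Cross-sectional averaging does not remove it, and cross-sectional standard errors do not detect it.

Sample splitting remains accurate when predictable co-movement is limited.

**Lemma 1.** *Along any sequence of processes in $\mathcal M_0(\kappa,L)$ for which the right-hand side tends to zero,*
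$$\|\widehat\lambda_{2S}-\lambda\|^2=O_p\Big(\frac1T+\frac1\kappa+\frac{NL}{\kappa^2}\Big).$$

For $L=1$ this gives the usual condition $\kappa\gg\sqrt N$. One might hope to restore that condition for larger $L$ by hedging the common shock. The next section shows that this cannot be done in general.

## 5 Lower bound for all estimators

### 5.1 Idea of the construction

We first give an informal calculation for $k=1$ and $\kappa\ll N$. Draw $\beta$ from a gaussian prior, and let $m_{t-1}$ be its posterior mean given the past. Then $r_t$ equals $\theta_tm_{t-1}$ plus an innovation, so the premium appears in the coefficient on $m_{t-1}$.

Now add to the errors a zero-mean shock with variance $s^2$ and loadings $m_{t-1}$. The errors remain martingale differences, but the information about $\lambda$ in that coefficient falls to about $T/s^2$. Since $\|m_{t-1}\|^2$ is of order $\kappa^2/(NT)$, the shock creates a conditional eigenvalue of order $\ell=s^2\kappa^2/(NT)$. The information is therefore of order $\kappa^2/(N\ell)$.

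The vector $m_{t-1}$ consists mostly of past noise, and its squared cosine with $\beta$ is only of order $\kappa/N$. The *unconditional* covariance thus stays bounded for $\ell$ as large as $N/\kappa$. That choice leaves information $\kappa^3/N^2$, which explains the exponent $2/3$.

Two further steps are needed. The loadings $m_{t-1}$ themselves depend on $\lambda$ and could reveal it, so we use two shocks whose loadings span the posterior means under both hypotheses. When $\kappa>T$, we also remove the component of the loadings along $\beta$, which permits $\ell$ as large as $N/T$. The tools are the innovations representation (Kailath, 1968) and Le Cam's comparison of two mixtures (see Tsybakov, 2009, Chapter 2).

### 5.2 The bound

**Theorem 2.** *There are $c_0>0$ and $n_0$, depending only on $k$, such that for $N,T\ge n_0$, $1\le\kappa\le NT$ and $1\le L\le\infty$, every estimator $\widehat\lambda$ satisfies*
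$$\sup_{P\in\mathcal M_0(\kappa,L)}P\big(\|\widehat\lambda-\lambda\|\ge c_0\min\{1,\delta_L\}\big)\ge\frac14 .$$
*If $k=1$, $N\to\infty$ and $N=o(T^2)$, the supremum can be restricted to a family of processes along every sequence of which Assumption ERRORS$^M$ holds.*

The required departure from independence is small. At $\kappa=N^{2/3}\le T$, the conditional covariance in the construction is a multiple of the identity plus a matrix of rank at most two and norm $O(N^{1/3})$. The common shocks account for a fraction $O(N^{-2/3})$ of the error variance.

## 6 Recursive estimator of the risk premia

### 6.1 Idea of the proposed solution

A split-sample instrument can be read as a portfolio with weights proportional to $\sum_sr_s(F_s-\overline F)'$. Later shocks can align with these weights and make the portfolio very volatile. We instead update the weights every period, using the portfolio's own error in tracking the factor. A large portfolio return then reduces the position that produced it, which limits the cumulative variance.

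The update is the least-mean-squares rule of Widrow and Hoff (1960). Our analysis uses its standard energy identity (Cesa-Bianchi, Long and Warmuth, 1996) and an expansion of averaged iterates as in Polyak and Juditsky (1992). The additional task is to show that the correction does not also remove the portfolio's exposure to a weak factor.

### 6.2 Algorithm for constructing the recursive estimator

Fix a step size $\gamma>0$ and let $n=T/2$.

(1) Compute the sample mean $\widehat m$ and covariance $\widehat\Sigma_F$ of the factors in the first half of the sample. Re-index the second half by $t=1,\dots,n$, and put $y_t=F_t-\widehat m$.

(2) Starting from the $N\times k$ matrix $Z_0=0$, compute
$$p_t=Z_{t-1}'r_t,\qquad Z_t=Z_{t-1}+\gamma\,r_t(y_t-p_t)'. \tag{3}$$

(3) Set
$$\widehat\lambda_R=\widehat\Sigma_F\Big(\sum_{t=1}^np_ty_t'\Big)^{-1}\sum_{t=1}^np_t,$$
with $\widehat\lambda_R=0$ if the inverse does not exist.

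### 6.3 Optimality of the recursive estimator

**Theorem 3.** *There are $c$ and $C$ such that the following holds. Let $\gamma\le c/(N+T+\kappa)$, and put*
$$\omega=\gamma T\Big(1+\frac N\kappa\Big),\qquad \Delta^2=\frac{1+N/\kappa}{\gamma T\kappa}.$$
*For every process in $\mathcal M(\kappa)$ and every $a\ge1$, with probability at least $1-C(a^{-1}+\Delta+\sqrt\omega)$,*
$$|x'(\widehat\lambda_R-\lambda)|\le a\Delta\sqrt{\kappa\,x'K^{-1}x+\kappa\gamma}\le\sqrt2\,a\Delta\quad\text{for all unit vectors }x.$$

Take
$$\gamma=c'\,\frac{\min\{\kappa,T\}}{T(N+\kappa)} \tag{4}$$
with $c'$ small. Then $\gamma(N+T+\kappa)\le3c'$, $\omega\le c'$ and $\Delta^2\le2\delta_\infty^2/c'$. Moreover, $\delta_L^2$ is the smaller of $\delta_\infty^2$ and the rate in Lemma 1. Together with Theorem 2, this gives part (i) of the next result.

**Corollary 1.** *Let $N,T\to\infty$.*

*(i) The minimax rate is $\min\{1,\delta_\infty\}$ on $\mathcal M(\kappa)$ and $\min\{1,\delta_L\}$ on $\mathcal M_0(\kappa,L)$. That is, Theorem 2 applies, and for every $\alpha>0$ some estimator has error at most a constant multiple of this rate, with probability eventually at least $1-\alpha$ uniformly over the class.*

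*(ii) A uniformly consistent estimator on $\mathcal M(\kappa)$ exists if and only if $\kappa\gg N^{2/3}+N/\sqrt T$. In that case $\widehat\lambda_R$ is uniformly consistent with the step $\gamma=c'/(N+TN^{1/3})$ for small fixed $c'$, a choice that does not involve $\kappa$.*

Thus, without missing factors, two-split estimation is rate-optimal for $L\le N/\min\{\kappa,T\}$. Beyond that point the minimax rate stops deteriorating, and the recursive estimator attains it.

**Corollary 2.** *Let $N,T\to\infty$, and let Assumptions FACTORS and MARTINGALE hold with $\Lambda=\mu\mu'$. As in AM, let $\beta=(\beta_1,\beta_2)$, and suppose that the Gram matrix of $N^{-1/2}(\beta_1,\sqrt T\beta_2,\mu)$ has a positive definite limit. Partition $\lambda$ conformably. For every $\alpha>0$ there are $c'$ and $C'$ such that, with $\gamma=c'/(N+T)$ and probability eventually at least $1-\alpha$,*
$$\|\widehat\lambda_{R,1}-\lambda_1\|\le\frac{C'}{\sqrt T},\qquad\|\widehat\lambda_{R,2}-\lambda_2\|\le\frac{C'}{\sqrt{\min\{N,T\}}}.$$

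In our setting, AM's rates therefore survive the move to martingale errors, provided the estimator is changed.

**Remark.** These results concern rates. The step (4) depends on $\kappa$, and its constant depends on $\overline C$ and $\alpha$. We do not derive a limiting distribution or standard errors for $\widehat\lambda_R$.

## Appendix A: proofs

We use one observation twice. Let $F_t$ be i.i.d. signs with mean tending to zero, and let $\eta_t$ be i.i.d. $N(0,I_N)$ and independent of them. Suppose that, for bounded non-random $\chi_t$,
$$\max_tE\big|\|\varepsilon_t\|^2-\|\eta_t\|^2-\sqrt N\chi_t\big|=o(\sqrt N). \tag{5}$$
Then ERRORS$^M$(iii) holds. Indeed, $\sum_t\widetilde F_t=0$ gives
$$\frac{\sqrt N}T\sum_t\widetilde F_tS_t=\frac1T\sum_t\widetilde F_t\Big(\frac{\|\eta_t\|^2-N}{\sqrt N}+\chi_t\Big)+o_p(1)=o_p(1),$$
and $\max_tE|S_t-1|\to0$ gives the second requirement.

### Proof of Theorem 1

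We have $\Sigma_t=I_N+\mathbf 1\{t>3T/4\}N^{-1/2}dd'$, with $\|d\|^2=N$ and $Edd'=I_N$. The conditional kurtosis is at most three. This gives membership in $\mathcal M_0(\kappa,\sqrt N)$, and parts (i) and (iv) of ERRORS$^M$ are immediate.

The products $d_i\eta_{is}$ are independent across $i$, with mean $O(T^{-1/2})$ and variance at most one. Hence $E(d'\varepsilon_s)^2\le C(N+N^2/T+N^{3/2})$. For $s<t$ it follows that
$$E(\varepsilon_s'\varepsilon_t)^2=E\varepsilon_s'\Sigma_t\varepsilon_s\le C(N+N^{3/2}/T)=O(N).$$
Finally, (5) holds with $\chi_t=\mathbf 1\{t>3T/4\}$.

Put $\varrho=\kappa/N$, and let $\iota$ be the vector of ones. Define $X_j=\sqrt T\widehat\beta^{(j)}$ and $Y=\sqrt T\,\overline r$. This rescaling changes neither $\widehat\lambda_{4S}$ nor $\widehat\Sigma_{4S}$. Then
$$X_j=\sqrt\varrho\,\iota+\zeta_j+\mathbf 1\{j=4\}N^{-1/4}\xi d,\qquad Y=\sqrt\varrho\,\overline F\iota+\zeta_0+N^{-1/4}\xi_0d.$$
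Here $\zeta_j$ is $\sqrt T$ times the slope of $\eta_t$ on $F_t$ in block $j$, and $\xi$ is $\sqrt T$ times the slope of $w_t$ on $F_t$ in block 4. Also $\zeta_0=\sqrt T\,\overline\eta$ and $\xi_0=T^{-1/2}\sum_{t>3T/4}w_t$. Thus $\xi\Rightarrow N(0,4)$ and $\xi_0=O_p(1)$.

Condition on $(F,w)$. Gaussian slopes are independent of block means, so $\zeta_1,\dots,\zeta_4$ and the pair $(\zeta_0,d)$ are mutually independent. Their coordinates are i.i.d. across assets and have mean zero. For $j\ge1$ the variance of $\zeta_{ji}$ is $4+o_p(1)$, and $Ed_i\zeta_{0i}=(2\pi)^{-1/2}$. Since $\overline F=o_p(N^{-1/4})$, we obtain, for $j\ne l$,
$$\frac{X_j'X_l}N=\varrho+O_p(N^{-1/2}),\qquad\frac{X_j'X_j}N=\varrho+4+o_p(1),$$
$$\frac{X_l'Y}N=N^{-1/4}\Big(\frac{\xi\,\mathbf 1\{l=4\}}{\sqrt{2\pi}}+o_p(1)\Big).$$

As $\varrho\gg N^{-1/2}$, both first-stage coefficients in each regression equal $\varrho(1+o_p(1))/(4+2\varrho)$. Block 4 supplies an instrument exactly when $j\in\{1,2\}$. Therefore
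$$\varrho N^{1/4}\widehat\lambda^{(j)}=\frac{\xi\,\mathbf 1\{j\le2\}}{2\sqrt{2\pi}}+o_p(1).$$
Averaging over $j$ gives the stated limit.

The fitted values are combinations of the $X_l$ with coefficients $O_p(\varrho)$, and $\|\widetilde z^{(j)}\|^2\ge N\varrho^2/4$ with probability tending to one. The residuals are $Y-\widehat\lambda^{(j)}X_j$. The cross-sectional fourth moments of $Y$ and the $X_l$ are $O_p(1)$. Hence
$$\varrho^2\sqrt N\,\widehat\Sigma_{4S}=O_p\Big(\frac{1+\max_j|\widehat\lambda^{(j)}|^2}{\sqrt N}+\frac{\sqrt N}T\Big)=O_p\Big(\frac1{\sqrt N}+\frac1{N\varrho^2}+\frac{\sqrt N}T\Big)=o_p(1).$$
The limit of $\varrho N^{1/4}\widehat\lambda_{4S}$ has no atom at zero, so the $t$-statistic diverges. $\square$

### Proof of Lemma 1

Let $U_j=(2/T)\sum_t\varepsilon_t(1,F_t')$, with the sum over block $j$. Then $\widehat\beta^{(j)}=\beta+U_jQ_j$ with $Q_j=O_p(1)$. Also $\overline r^{(2)}=\beta\overline\theta+U_2e_1$, where $\overline\theta=\lambda+O_p(T^{-1/2})$ and $e_1$ is the first coordinate vector.

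Put $W=(\beta'\beta)^{-1/2}$ and $O=\beta W$, so that $O'O=I_k$ and $\|W\|^2\le T/\kappa$. Orthogonality of martingale differences and $E\Sigma_t\preceq\overline CI_N$ give $O'U_j=O_p(T^{-1/2})$ and $E\|U_1\|_F^2\le CN/T$. Since $\|\Sigma_t\|\le\overline CL$, we also have $E\|U_1'U_2\|_F^2\le CNL/T^2$.

Let $\widehat O=\widehat\beta^{(1)}W=O+U_1Q_1W$. Then $\widehat O'O=I_k+O_p(\kappa^{-1/2})$, and
$$V:=(\widehat\beta^{(1)\prime}\beta)^{-1}\widehat\beta^{(1)\prime}U_2=W(\widehat O'O)^{-1}\widehat O'U_2=O_p\big(\kappa^{-1/2}+\sqrt{NL}/\kappa\big).$$
The claim follows from $\widehat\lambda_{2S}=(I_k+VQ_2)^{-1}(\overline\theta+Ve_1)$. $\square$

### Proof of Theorem 2

It suffices to treat $k=1$. For larger $k$, add $k-1$ independent sign factors with zero premia. Give each one an asset of its own, with loading $\sqrt{\kappa/T}$ and independent standard gaussian errors, and run the construction on the other $N-k+1$ assets. In the rest of this proof, the constants $C$ are absolute.

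We use the two-point bound. Suppose two mixtures of processes in the class have premia $\lambda_0$ and $\lambda_1$, and are within total variation distance $1/2$. Then every estimator errs by at least $|\lambda_1-\lambda_0|/2$, with probability at least $1/4$, at some process in the class.

**Step 1: reductions.** Take i.i.d. $N(0,I_N)$ errors and a fixed $\beta$ with $T\|\beta\|^2=\kappa$. With symmetric sign factors, the premia $0$ and $1/(2\sqrt\kappa)$ give Kullback–Leibler divergence $1/8$. Next let the sign factors have mean $\lambda$, so that $r_t=\beta F_t+\varepsilon_t$. Then $\lambda=1/(2\sqrt T)$ has divergence at most $1/4$ from $\lambda=0$. Pinsker's inequality yields the terms $1/\kappa$ and $1/T$ in (2). These processes satisfy ERRORS$^M$.

It remains to obtain the term $N\ell/\kappa^2$. If $\kappa>N/200$, it is at most $C(1/\kappa+1/T)$, so we assume $\kappa\le N/200$. Let $\kappa_0=\min\{\sqrt{NL},N^{2/3}\}$, which is below $N/200$ for large $N$. At $\kappa=\kappa_0$ we have $N\ell/\kappa^2\ge1$. The classes shrink as $\kappa$ grows, so we may also assume $\kappa\ge\kappa_0$. Then $\min\{L,N/\kappa\}\le N^{1/3}$, and hence
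$$\ell\le\max\{N^{1/3},N/T\}. \tag{6}$$

Set
$$\varrho=\frac{2\kappa}N\le\frac1{100},\qquad b^2=\frac\varrho T,\qquad\sigma^2=\frac{\ell}{100\varrho N},\qquad\phi=\mathbf 1\{\kappa>T\}.$$
By the definition of $\ell$,
$$\varrho\ell\le2\ \text{ if }\phi=0,\qquad\varrho\sigma\le b/10\ \text{ if }\phi=1. \tag{7}$$
The two premia are $\lambda_0=0$ and $\lambda_1=10^{-3}\min\{1,\sqrt{N\ell}/\kappa\}$.

**Step 2: a recursion common to both hypotheses.** Let $F_t$ be symmetric signs and $\eta_t\sim N(0,I_N)$. Let $w_t\in\mathbb R^2$ have independent coordinates with density $\cos^2(\pi w/2)$ on $[-1,1]$. All these variables are mutually and serially independent, and they generate $\mathcal G_t$.

Put $x_t=(F_t,1)'$ and $a_j=(1,\lambda_j)'$. Under hypothesis $j$ we have $\theta_t=a_j'x_t$, and we define
$$q_t=b\,a_ja_j'x_t+\sigma w_t .$$
Define $G_t\in\mathbb R^2$ and $R_t=\sum_{s\le t}G_sG_s'$ recursively from $R_0=0$:

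- If $\phi=1$, let $G_t=bx_t-R_{t-1}q_t$.
- If $\phi=0$, let $G_t$ solve $a_l'G_t=b\,a_l'x_t(1-a_l'R_{t-1}a_l)$ for both $l=0$ and $l=1$.

In either case, the map from $(F,q)$ to $G$ does not depend on $j$.

We claim that $\|G_t\|\le3b$, and hence $\operatorname{tr}R_t\le9\varrho$. Suppose this holds before time $t$. If $\phi=1$, then (7) gives
$$\|G_t\|\le\sqrt2\,(b+18\varrho b+9\varrho\sigma)\le3b.$$
If $\phi=0$, write $R=R_{t-1}$. The coordinates of $G_t$ are
$$bF_t(1-R_{11})\qquad\text{and}\qquad b(1-a_1'Ra_1)-bF_t(2R_{12}+\lambda_1R_{22}).$$
Their absolute values are at most $b$ and $b(1+27\varrho)$. This proves the claim.

**Step 3: the processes.** Fix $j$ and write $a=a_j$. Put
$$g_t=a'G_t,\qquad\rho_t=a'R_ta=\sum_{s\le t}g_s^2\le0.18,\qquad\nu_t=\Big(\frac{1-\rho_t}{1-\rho_{t-1}}\Big)^{1/2}.$$
For both values of $\phi$,
$$g_t=b\theta_t(1-\rho_{t-1})-\phi\sigma\,a'R_{t-1}w_t. \tag{8}$$

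For $B\in\mathbb R^N$, start from $J_0=B$ and the $N\times2$ matrix $M_0=0$, and define
$$u_t=g_tJ_{t-1}+\nu_t\eta_t,\qquad M_t=M_{t-1}+u_tG_t',\qquad J_t=\frac{B-M_ta}{1-\rho_t}.$$
Let $\Pi_t=M_t-\phi J_ta'R_t$ and $\mathbb I_t=\mathbf 1\{\|M_{t-1}\|_F^2\le900\varrho N\}$. The process $P_{j,B}$ is model (1) with
$$\lambda=\lambda_j,\qquad\beta=bB,\qquad\varepsilon_t=\nu_t\eta_t+\mathbb I_t\,\sigma\Pi_{t-1}w_t .$$
By (8),
$$u_t+M_{t-1}q_t=b\theta_tB+\nu_t\eta_t+\sigma\Pi_{t-1}w_t.$$
Consequently
$$r_t=u_t+M_{t-1}q_t\quad\text{whenever }\mathbb I_t=1. \tag{9}$$

**Step 4: the processes belong to the class.** Suppose $N/2\le\|B\|^2\le2N$. Then $T\|\beta\|^2\ge\kappa$ and $\|\beta\|^2\le N$.

Both $\mathbb I_t$ and $\Pi_{t-1}$ are $\mathcal G_{t-1}$-measurable, while $\nu_t$ is a function of $(F,w)$. So $\varepsilon_t$ has mean zero given $\mathcal G_{t-1}$ and the whole path of $F$. Moreover,
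$$\Sigma_t=(E_{t-1}\nu_t^2)I_N+\mathbb I_t\,\sigma^2\operatorname{var}(w_{t1})\,\Pi_{t-1}\Pi_{t-1}'.$$
On $\{\mathbb I_t=1\}$ we have $\|J_{t-1}\|\le C\sqrt N$, and so $\|\Pi_{t-1}\|_F^2\le C\varrho N$. Thus
$$\mathbb I_t\,\sigma^2\|\Pi_{t-1}\|_F^2\le C\ell. \tag{10}$$
This gives $\|\Sigma_t\|\le CL$ and $\operatorname{tr}\Sigma_t\le CN$. The kurtosis condition holds because $\eta_t$ is gaussian, $w_t$ is bounded and $0.82\le\nu_t^2\le1$.

It remains to bound $E\Sigma_t$. The definitions imply $J_t=J_{t-1}-g_t\nu_t\eta_t/(1-\rho_t)$. Therefore $u_t$ equals $g_tB+\nu_t\eta_t$ plus a combination of earlier $\eta_s$ with coefficients bounded by $Cb^2$. Summing over time and using $Tb^2=\varrho\le1$, we get
$$\Pi_t=(1-\phi)Ba'R_t+\sum_{s\le t}\eta_s\psi_{st}',\qquad\|\psi_{st}\|\le Cb, \tag{11}$$
where the $\psi_{st}$ depend only on $(F,w)$. For a unit vector $x$, (7) and (11) give
$$\sigma^2E\|\Pi_t'x\|^2\le C\sigma^2\big((1-\phi)\varrho^2N+\varrho\big)\le C\big((1-\phi)\varrho\ell+\ell/N\big)\le C.$$
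Hence $E\Sigma_t\preceq CI_N$ and $P_{j,B}\in\mathcal M_0(\kappa,L)$. Parts (i) and (iv) of ERRORS$^M$ follow as well.

Now let $N=o(T^2)$. By (6), both $\ell$ and $N/T$ are $o(\sqrt N)$. For $s<t$, (11) gives
$$E\|\Pi_{t-1}'\eta_s\|^2\le C(\varrho^2N+b^2N^2+b^2TN).$$
Combining this with (10),
$$E(\varepsilon_s'\varepsilon_t)^2=E\varepsilon_s'\Sigma_t\varepsilon_s\le C\big(N+\ell(1+N/T)+\ell^2\big)=O(N).$$
Also $1-\nu_t^2\le C/T$, so
$$E\big|\|\varepsilon_t\|^2-\|\eta_t\|^2\big|\le C(N/T+\sqrt\ell+\ell)=o(\sqrt N),$$
which is (5). These bounds are uniform in $j$ and $B$, so ERRORS$^M$ holds.

**Step 5: the two mixtures are close.** Draw $B\sim N(0,I_N)$ independently of $(F,w,\eta)$. We claim that, given $(F,w,u_1,\dots,u_t)$,
$$B\sim N\big(M_ta,(1-\rho_t)I_N\big).$$
This holds at $t=0$. If it holds at $t-1$, then conditionally $J_{t-1}\sim N(0,I_N/(1-\rho_{t-1}))$. So $u_t$ is conditionally $N(0,I_N)$, jointly gaussian with $B$, and has covariance $g_tI_N$ with $B$. Gaussian updating gives the claim at $t$.

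In particular, under either hypothesis the $u_t$ are i.i.d. $N(0,I_N)$ and independent of $(F,q)$. Given $(F,q)$, the sequence $M_t$ is thus a martingale with $E\|M_T\|_F^2\le9\varrho N$. By Doob's inequality, all $\mathbb I_t$ equal one with probability at least $0.99$. On that event, (9) expresses the data as a function of $(F,q,u)$, and this function is the same under both hypotheses.

Only the law of $q$ given $F$ differs. The $q_t$ are conditionally independent, and their means under the two hypotheses differ by at most $\sqrt5\,b\lambda_1$ in norm. The square root of the density of $w_{t1}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. The squared Hellinger distance $\int(\sqrt{f_0}-\sqrt{f_1})^2$ is subadditive over products. Between the two laws of $q$ it is therefore at most
$$\frac{\pi^2}4\cdot\frac{5Tb^2\lambda_1^2}{\sigma^2}=\frac{500\pi^2\kappa^2\lambda_1^2}{N\ell}\le0.01 .$$
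Their total variation distance is then at most $0.1$. The distance between the two laws of the data is at most $0.12$.

For large $N$, conditioning the prior on $N/2\le\|B\|^2\le2N$ changes each mixture by at most $0.01$. The resulting mixtures are supported on the class and are within distance $0.14$. The two-point bound completes the proof. $\square$

### Proof of Theorem 3

We may assume $\Delta\le1$, since otherwise the statement is void. We take $c\le1$, so that $\gamma T\le1$ and $\gamma\kappa\le1$. Then
$$\frac1\kappa\le\frac1{\gamma T\kappa}\le\Delta^2,\qquad\frac1T\le\frac{1+N/\kappa}T=\kappa\gamma\Delta^2\le\Delta^2. \tag{12}$$

**Step 1: normalization.** Let $\Phi=\Sigma_F+\lambda(EF_t-\widehat m)'$, so that $E_{t-1}r_ty_t'=\beta\Phi$. The event $\|\widehat m-EF_t\|>1/(2\overline C^2)$ has probability at most $C/T$. For the analysis, replace $\widehat m$ by $EF_t$ on this event. Then $\|\Phi^{-1}\|\le C$ always, and
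$$E\|\widehat\Sigma_F\Phi^{-1}-I_k\|\le C/\sqrt T. \tag{13}$$

Recursion (3) is linear in $y$. We may therefore replace $y_t$, $p_t$ and $Z_t$ by $(\Phi')^{-1}y_t$, $(\Phi')^{-1}p_t$ and $Z_t\Phi^{-1}$. In the new notation, (3) still holds, $\|y_t\|\le C$, $E_{t-1}r_ty_t'=\beta$, and
$$\widehat\lambda_R=\widehat\Sigma_F\Phi^{-1}\lambda^*,\qquad\lambda^*=\Big(\sum_tp_ty_t'\Big)^{-1}\sum_tp_t .$$

Put $A=\Lambda+\beta E(\theta_t\theta_t')\beta'$ and $A_t=A+\Psi_t=E_{t-1}r_tr_t'$. Then $\operatorname{tr}A_t\le CN$, so $\gamma A\preceq I_N$ when $c$ is small. Assumptions FACTORS and MARTINGALE give $E_{t-1}(x'r_t)^4\le C(x'A_tx)^2$. By the Cauchy–Schwarz inequality, for $\mathcal G_{t-1}$-measurable $x$ and $z$,
$$E_{t-1}(x'r_t)^2(z'r_t)^2\le C(x'A_tx)(z'A_tz),\qquad E_{t-1}\|r_t\|^2(z'r_t)^2\le CN\,z'A_tz. \tag{14}$$
By induction, each $Z_t$ is square integrable.

**Step 2: cumulative exposure.** Define $P_j=\sum_{i=0}^{j-1}(I_N-\gamma A)^i$ and $H=\beta'P_n\beta$. Diagonalizing $A$ shows that, for $0\le j\le n$,
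$$\frac jnP_n\preceq P_j\preceq P_n,\qquad P_j^2\preceq nP_n,\qquad P_jAP_j\preceq\gamma^{-1}P_n,\qquad P_n\succeq n(I_N+\gamma nA)^{-1}. \tag{15}$$
Since $\gamma nA\preceq\Lambda+C\gamma n\beta\beta'$, the last inequality and the Woodbury identity give
$$H^{-1}\preceq C(K^{-1}+\gamma I_k)\preceq(C/\kappa)I_k. \tag{16}$$

Let $\Xi_t=r_t(y_t-p_t)'-(\beta-A_tZ_{t-1})$, which is a martingale difference. Then
$$Z_t=(I_N-\gamma A)Z_{t-1}+\gamma(\beta-\Psi_tZ_{t-1}+\Xi_t).$$
Solving this recursion gives $D:=\sum_{t=1}^n\beta'Z_{t-1}=D_0-D_1+D_2$, where
$$D_0=\gamma\sum_{t=1}^n\beta'P_{n-t}\beta,\qquad D_1=\gamma\sum_{t=1}^n\beta'P_{n-t}\Psi_tZ_{t-1},\qquad D_2=\gamma\sum_{t=1}^n\beta'P_{n-t}\Xi_t.$$
By (15), $\gamma nH/4\preceq D_0\preceq\gamma nH$.

Let $u$ and $v$ be any columns of $H^{-1/2}$, and put $h_t=P_{n-t}\beta u$ and $z_t=Z_tv$. By (15) and (16),
$$\|h_t\|^2\le n,\qquad h_t'Ah_t\le1/\gamma,\qquad\|v\|^2\le C/\kappa.$$
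Define
$$X=\sum_th_t'\Psi_th_t,\qquad Y=\sum_tz_{t-1}'A_tz_{t-1},\qquad V=EY=\sum_tE(v'p_t)^2.$$
The $h_t$ are non-random, so the bound on $E\Psi_t$ gives $EX\le Cn^2$. Since $0\preceq\Psi_t\preceq A_t$,
$$E|u'D_1v|\le\gamma E\sqrt{XY}\le C\gamma n\sqrt V. \tag{17}$$

**Step 3: cumulative variance.** From (3),
$$\|z_t\|^2-\|z_{t-1}\|^2=2\gamma\,(v'p_t)\,v'(y_t-p_t)+\gamma^2\|r_t\|^2\big(v'(y_t-p_t)\big)^2.$$
Sum over $t$, take expectations and apply (14). This gives
$$0\le2E\,v'Dv-2V+C\gamma N(n/\kappa+V).$$
We have $ED_2=0$, so (17) with $u=v$ yields $E\,v'Dv\le\gamma n+C\gamma n\sqrt V$. When $c$ is small, the term $C\gamma NV$ is at most $V$. Hence
$$V\le2\gamma n+C\gamma n\sqrt V+C\gamma nN/\kappa.$$
As $\gamma n\le1$, we conclude that
$$V\le C\omega. \tag{18}$$

**Step 4: the exposure is preserved.** By (14), the conditional variances of the terms of $u'D_2v$ sum to at most
$$C\gamma^2\sum_t\big(\gamma^{-1}+h_t'\Psi_th_t\big)\big(\kappa^{-1}+z_{t-1}'A_tz_{t-1}\big)\le C\Big(\frac{\gamma n}\kappa+\gamma Y+\frac{\gamma^2X}\kappa+\gamma^2XY\Big).$$
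A square-integrable martingale $S$ started at zero satisfies $E|S_n|\le CE\langle S\rangle_n^{1/2}$, where $\langle S\rangle_n$ is the sum of the conditional variances of its increments and $C$ is absolute (Burkholder and Gundy, 1970). With (12) and (18), this gives
$$\frac{E|u'D_2v|}{\gamma n}\le C\Big(\frac1{\sqrt{\gamma n\kappa}}+\sqrt{\frac{\omega}{\gamma n^2}}+\frac1{\sqrt\kappa}+\sqrt\omega\Big)\le C(\Delta+\sqrt\omega).$$
By (17) and (18), the same bound holds for $D_1$.

Let $\widetilde D=H^{-1/2}DH^{-1/2}/(\gamma n)$. Markov's inequality and the lower bound on $D_0$ show that $\|\widetilde D^{-1}\|\le8$ on an event $\mathcal A$ of probability at least $1-C(\Delta+\sqrt\omega)$.

**Step 5: the estimation error.** The differences
$$W_1=\sum_tp_t-D'\lambda,\qquad W_2=\sum_tp_ty_t'-D'$$
are sums of martingale differences. By (18), $E\|H^{-1/2}W_i\|^2\le C\omega$ for $i=1,2$. On $\mathcal A$ we can write $(D')^{-1}W_i=H^{-1/2}\xi_i$, where
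$$\xi_i=\frac{(\widetilde D')^{-1}H^{-1/2}W_i}{\gamma n},\qquad E\|\xi_i\|\mathbf 1_{\mathcal A}\le\frac{C\sqrt\omega}{\gamma n}\le C\sqrt\kappa\,\Delta.$$

By (16), both $\|H^{-1/2}\xi_i\|$ are at most $1/2$ outside a further event of probability $C\Delta$. Then
$$\lambda^*=(I_k+H^{-1/2}\xi_2)^{-1}(\lambda+H^{-1/2}\xi_1)$$
exists and is bounded by $C$. It satisfies $\lambda^*-\lambda=H^{-1/2}(\xi_1-\xi_2\lambda^*)$. Using (16) again, for every unit $x$,
$$|x'(\widehat\lambda_R-\lambda)|\le C\sqrt{x'K^{-1}x+\gamma}\,\big(\|\xi_1\|+\|\xi_2\|\big)+C\|\widehat\Sigma_F\Phi^{-1}-I_k\|.$$
The theorem follows from Markov's inequality, (13), and the bound $T^{-1/2}\le\Delta\sqrt{\kappa\gamma}$ in (12). $\square$

### Proof of Corollary 1

Part (i) was derived after (4). Where the rate is bounded away from zero, the estimator $\widehat\lambda=0$ attains it.

For part (ii), note that $\delta_\infty\to0$ exactly when $\kappa\gg N^{2/3}+N/\sqrt T$. Necessity thus follows from Theorem 2. For sufficiency, let $\kappa'=\min\{\kappa,N\}$, which satisfies the same growth condition. Apply Theorem 3 to the larger class $\mathcal M(\kappa')$. The stated step gives $\gamma(N+T+\kappa')\le2c'$, and
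$$\omega\le\frac{2c'N^{2/3}}{\kappa'}\to0,\qquad\Delta^2\le\frac{2(N^{4/3}+N^2/T)}{c'\kappa'^2}\to0.$$
Taking $a=\Delta^{-1/2}$ gives uniform consistency. $\square$

### Proof of Corollary 2

Constants here may also depend on the limiting Gram matrix. The matrix $(I_N+\mu\mu')^{-1}$ dominates the projection on the orthogonal complement of the columns of $\mu$. Hence, eventually, $K\succeq cN\operatorname{diag}(TI,I)$, with blocks conformable to $(\beta_1,\beta_2)$. Also $\|\beta\|_F^2=O(N)$.

Apply Theorem 3 with $\kappa=cN$. Then $\omega\le Cc'$, $\Delta^2\asymp1/\min\{N,T\}$ and $\kappa\gamma\Delta^2\asymp1/T$. For unit $x$ supported on the strong block, $\kappa\,x'K^{-1}x\le1/T$. Choosing $c'$ small and $a$ large gives both bounds. $\square$
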